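# A short proof of superlinear convergence for the dual semismooth Newton method for variational inequalities of the second kind

Claude

*Autonomous unpublished manuscript*

**Abstract.** De los Reyes and Hintermüller proved that a semismooth Newton method for the regularized Fenchel dual of a variational inequality of the second kind converges locally superlinearly in function space. The dual energy is quadratic, the regularization parameter is fixed, and the regularization is assumed to be smoothing. We prove this theorem from one coercivity estimate and the classical Taylor formula, without any result on generalized derivatives or superposition operators. Scalar and vector problems are treated together, and the smoothing assumption is weakened to uniform square integrability. We also give a short proof of consistency of the regularization under a density condition. Two examples show that the original consistency statement needs additional hypotheses.

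*Keywords:* Variational inequalities of the second kind; semismooth Newton methods; Moreau–Yosida regularization; uniform integrability.

## 1. Introduction

Friction, the flow of Bingham fluids and total variation image restoration lead to variational inequalities of the form

$$a(y,v-y)+\phi(v)-\phi(y)\ge\langle \ell,v-y\rangle\quad\text{for all }v\in Y,$$

where $\phi$ is the integral of a Euclidean norm. Such inequalities are said to be of the second kind; classical solvers are described in [6]. De los Reyes and Hintermüller [5] pass to the Fenchel dual, regularize it, and apply a semismooth Newton method. Their main result [5, Theorem 4.3] is the local q-superlinear convergence of this method in function space. The approach was carried over to elasto-plastic contact in [10]. Recent related work concerns globalization [14] and finite element formulations [1].

The proof in [5] has three ingredients:

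- Newton differentiability of the penalty operator between Lebesgue spaces, based on [7, Proposition 4.1] for scalars and on the technique of [8, Lemma 3.1] for vectors;
- uniform invertibility, with a regularity bootstrap for the Newton correction [5, Lemma 4.2];
- the abstract convergence argument of [7, Theorem 1.1].

The shortest route to the first ingredient known to us is Schiela's simplification [12] of Ulbrich's theory [13]; see also [4, Theorem 14.11]. There one first proves semismoothness in finite dimensions. One then shows, by almost everywhere convergent subsequences and dominated convergence, that the remainder quotient defines a superposition operator which is continuous at zero into an auxiliary Lebesgue space. Hölder's inequality finishes the argument.

In this paper we estimate one Newton step directly, and none of this theory is needed. Two observations make the proof short. First, the Newton equation itself expresses the new multiplier as an $L^2$ function, so the bootstrap for the correction can be dropped. Second, we truncate the dual error at a fixed multiple of the norm of the multiplier error. The part above this level is a tail of the linear solution operator. Below it, the linearization error is an ordinary Taylor remainder, except on a thin layer determined by the solution and the level. The theorem obtained in this way contains [5, Theorem 4.3], and it does not need the $L^\infty$ regularity assumed there for vector problems.

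Several devices are borrowed. Removing a thin layer around the kink goes back to [7, 13], and using Taylor's formula on each smooth branch goes back to [11]. Compact embeddings are used to obtain Newton differentiability in [3]. The role of density conditions in regularization is studied in [9, 10].

Section 2 fixes the setting. Section 3 introduces the regularized problems and proves a corrected form of the consistency result [5, Theorem 3.1]. Section 4 contains the main theorem, whose proof does not use consistency. Section 5 treats the Sobolev regularization used in applications, and Section 6 shows why the consistency statement has to be corrected.

## 2. Problem statement and duality

Let $Y$ be a Hilbert space and $S$ a set of finite measure, for instance a part of a bounded domain or of its Lipschitz boundary. We regard $\mathbb R^{l\times m}$ as a Euclidean space with norm $|\cdot|$. The inner product and norm of $\mathbb L^2:=L^2(S,\mathbb R^{l\times m})$ and of its powers are denoted by $(\cdot,\cdot)$ and $\|\cdot\|$. A measurable set $E\subset S$ has measure $|E|$ and characteristic function $\chi_E$.

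For $\alpha>0$ and $B\in\mathcal L(Y,\mathbb L^2)$, the primal problem is

$$\text{minimize}\quad F(y)+\alpha\int_S|By|\,ds\quad\text{over }y\in Y.\tag{P}$$

As in [5, (3.4)], the conjugate of the convex function $F$ is assumed to be

$$F^*(w)=\tfrac12a^*(w-z,w-z)+b,$$

with $z\in Y^*$, $b\in\mathbb R$ and a continuous coercive bilinear form $a^*$, which we may take to be symmetric. The Fenchel dual of (P) is

$$\text{minimize}\quad f(p):=F^*(B^*p)\quad\text{over }K:=\{p\in\mathbb L^2:|p|\le\alpha\text{ a.e.}\}.\tag{DP}$$

We have $f'(p)=Qp-g$, where $g\in\mathbb L^2$ and the positive semidefinite operator $Q\in\mathcal L(\mathbb L^2)$ are given by

$$(Qp,v)=a^*(B^*p,B^*v),\qquad (g,v)=a^*(z,B^*v).$$

Since $K$ is bounded, closed and convex, (DP) has solutions. They are the elements $\bar p\in K$ that satisfy

$$Q\bar p+\bar\lambda=g,\qquad(\bar\lambda,v-\bar p)\le0\quad\text{for all }v\in K\tag{2.1}$$

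with some $\bar\lambda\in\mathbb L^2$.

## 3. Regularized problems

For $0\ne v\in\mathbb R^{l\times m}$ let $\varphi(v):=v-\alpha v/|v|$, and define

$$\mathfrak m(v):=\begin{cases}\varphi(v)&\text{if }|v|\ge\alpha,\\0&\text{if }|v|\le\alpha.\end{cases}$$

The two formulas agree on the sphere $|v|=\alpha$. Since $v-\mathfrak m(v)$ is the projection of $v$ onto the ball of radius $\alpha$, the map $\mathfrak m$ is monotone and 1-Lipschitz. It acts on functions pointwise.

Let $\mathbb H$ be a Hilbert space, continuously and densely embedded in $\mathbb L^2$. Let $C\in\mathcal L(\mathbb H,(\mathbb L^2)^n)$ satisfy $\|Cp\|\ge\beta_0\|p\|_{\mathbb H}$ for some $\beta_0>0$. For $\gamma>0$, the regularized problem of [5] is

$$\text{minimize}\quad J_\gamma(p):=f(p)+\frac\gamma2\|\mathfrak m(p)\|^2+\frac1{2\gamma}\|Cp\|^2\quad\text{over }p\in\mathbb H.$$

The operator $D_\gamma:=Q+\gamma^{-1}C^*C\in\mathcal L(\mathbb H,\mathbb H^*)$ is coercive. Hence there is a unique minimizer $p_\gamma$, characterized by

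$$D_\gamma p_\gamma+\lambda_\gamma=g,\qquad\lambda_\gamma=\gamma\,\mathfrak m(p_\gamma).\tag{3.1}$$

**THEOREM 3.1** *Suppose that $K\cap\mathbb H$ is dense in $K$ for the $\mathbb L^2$ norm, and let $(\bar p,\bar\lambda)$ solve (2.1). Then the following hold as $\gamma\to\infty$.*

(i) *$B^*p_\gamma\to B^*\bar p$ in $Y^*$ and $\lambda_\gamma\to\bar\lambda$ in $\mathbb H^*$.*

(ii) *The functions $p_\gamma$ stay bounded in $\mathbb L^2$, and each weak accumulation point solves (DP). If the solution of (DP) is unique, then $p_\gamma\rightharpoonup\bar p$.*

(iii) *If $\lambda_\gamma$ stays bounded in $\mathbb L^2$, then $\lambda_\gamma\rightharpoonup\bar\lambda$ in $\mathbb L^2$.*

*Proof.* Put $e:=p_\gamma-\bar p$, so that $f(p_\gamma)=f(\bar p)-(\bar\lambda,e)+\frac12(Qe,e)$. Since $p_\gamma-\lambda_\gamma/\gamma\in K$, (2.1) gives $(\bar\lambda,e)\le(\bar\lambda,\lambda_\gamma)/\gamma$. For $v\in K\cap\mathbb H$, the inequality $J_\gamma(p_\gamma)\le J_\gamma(v)$ therefore implies

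$$(Qe,e)+\frac{\|\lambda_\gamma-\bar\lambda\|^2+\|Cp_\gamma\|^2}{\gamma}\le2\big(f(v)-f(\bar p)\big)+\frac{\|\bar\lambda\|^2+\|Cv\|^2}{\gamma}.$$

Letting $\gamma\to\infty$ and then $v\to\bar p$ shows that the left side tends to zero. Thus $B^*e$, $\lambda_\gamma/\gamma$ and $Cp_\gamma/\gamma$ tend to zero in norm.

Now (i) follows from $\lambda_\gamma-\bar\lambda=-Qe-\gamma^{-1}C^*Cp_\gamma$. Since $\operatorname{dist}(p_\gamma,K)=\|\lambda_\gamma\|/\gamma\to0$, the $p_\gamma$ stay bounded and each weak accumulation point $p$ lies in $K$. It satisfies $B^*p=B^*\bar p$, which proves (ii). Finally, (iii) follows from (i) and the density of $\mathbb H$ in $\mathbb L^2$. $\square$

**REMARK 3.2** In [5, Theorem 3.1], weak convergence of $(p_\gamma,\lambda_\gamma)$ in $\mathbb L^2\times\mathbb L^2$ is stated without the conditions of density, uniqueness and boundedness. The proof there uses all three, but none follows from the standing assumptions. Uniqueness can fail when $B^*$ has a kernel: for $z=0$, every element of $K\cap\ker B^*$ solves (DP). Section 6 shows that neither of the other two conditions can be omitted, and Section 5 verifies both for $H_0^1$ regularization. The Newton theorem is not affected, because it concerns fixed $\gamma$.

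## 4. Semismooth Newton method

Fix $\gamma>0$, write $D:=D_\gamma$, and choose $\sigma>0$ such that $\langle Dv,v\rangle\ge\sigma\|v\|^2$ for all $v\in\mathbb H$. Consider the following conditions:

(a) $\mathbb H$ embeds continuously in $L^r(S,\mathbb R^{l\times m})$ for some $r>2$.

(b) $C^*C:\hat{\mathbb H}\to\mathbb L^2$ is a homeomorphism for a space $\hat{\mathbb H}$ that embeds continuously in $\mathbb H$ and in $L^\infty(S,\mathbb R^{l\times m})$.

The hypothesis [5, (4.1)] requires (a) for scalar problems and (b) for all others. We need only that $D^{-1}$ map the unit ball of $\mathbb L^2$ to a uniformly square integrable set:

$$\omega(N):=\sup\big\{\|v\,\chi_{\{|v|>N\}}\|:\ v=D^{-1}\mu,\ \|\mu\|\le1\big\}\to0\quad\text{as }N\to\infty.\tag{4.1}$$

The linearization used in [5, (4.4)] is

$$\mathfrak M(v):=\begin{cases}\varphi'(v)=\mathrm{id}-\dfrac{\alpha}{|v|}\Big(\mathrm{id}-\dfrac{v\otimes v}{|v|^2}\Big)&\text{if }|v|>\alpha,\\[2mm]0&\text{if }|v|\le\alpha.\end{cases}$$

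It is symmetric and satisfies $0\le\mathfrak M(v)\le\mathrm{id}$.

**SEMISMOOTH NEWTON ALGORITHM.** Given $\lambda^{(0)}\in\mathbb L^2$, put $p^{(0)}:=D^{-1}(g-\lambda^{(0)})$. From $(p,\lambda)=(p^{(k)},\lambda^{(k)})$, obtain $(p^+,\lambda^+)=(p^{(k+1)},\lambda^{(k+1)})$ by

$$\big(D+\gamma\mathfrak M(p)\big)\delta=\lambda-\gamma\mathfrak m(p),\qquad p^+:=p+\delta,\qquad\lambda^+:=\lambda-D\delta.\tag{4.2}$$

All iterates satisfy $Dp+\lambda=g$. The algorithm in [5] is written for the variable $-p^{(k)}$. Since $\mathfrak m$ is odd and $\mathfrak M$ is even, it produces the same $\lambda^{(k)}$.

**LEMMA 4.1** *For all $l,m$, each of (a) and (b) implies (4.1).*

*Proof.* Let $v=D^{-1}\mu$ with $\|\mu\|\le1$. These functions are bounded in $\mathbb H$. Under (a), where we may take $r<\infty$, use $\int_{\{|v|>N\}}|v|^2\le N^{2-r}\int_S|v|^r$. Under (b), note that $C^*Cv=\gamma(\mu-Qv)$ is bounded in $\mathbb L^2$ and that $C^*C$ is injective on $\mathbb H$. So the functions $v$ are bounded in $\hat{\mathbb H}$, hence in $L^\infty$, and $\omega(N)=0$ for large $N$. $\square$

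**THEOREM 4.2** *Assume (a), or (b), or merely (4.1). Then the iteration (4.2) is well defined in $\mathbb H\times\mathbb L^2$ for every $\lambda^{(0)}\in\mathbb L^2$. If $\|\lambda^{(0)}-\lambda_\gamma\|$ is small enough, then $\lambda^{(k)}\to\lambda_\gamma$ and*

$$\|\lambda^{(k+1)}-\lambda_\gamma\|=o\big(\|\lambda^{(k)}-\lambda_\gamma\|\big)\quad\text{as }k\to\infty.$$

*Proof.* The operator $D+\gamma\mathfrak M(p)$ is bounded and coercive on $\mathbb H$. By the Lax–Milgram lemma, (4.2) has a unique solution $\delta\in\mathbb H$, and $\lambda^+=\gamma\mathfrak m(p)+\gamma\mathfrak M(p)\delta$ lies in $\mathbb L^2$. Put

$$h:=p-p_\gamma,\qquad h^+:=p^+-p_\gamma,\qquad R:=\mathfrak m(p)-\mathfrak m(p_\gamma)-\mathfrak M(p)h.$$

Subtracting (3.1) gives

$$-Dh^+=\lambda^+-\lambda_\gamma=\gamma R+\gamma\mathfrak M(p)h^+.$$

Testing with $h^+$ and using $\mathfrak M\ge0$, we get $\sigma\|h^+\|\le\gamma\|R\|$. The second equality then yields

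$$\|\lambda^+-\lambda_\gamma\|\le\gamma(1+\gamma/\sigma)\|R\|.\tag{4.3}$$

To estimate $R$, let $0<\tau\le\alpha/2$ and consider the layer

$$S_\tau:=\big\{x\in S:\ 0<\big||p_\gamma(x)|-\alpha\big|\le\tau\big\}.$$

These sets decrease to the empty set as $\tau\downarrow0$, so $|S_\tau|\to0$. At a point outside $S_\tau$ where $|h|\le\tau$, there are two cases.

- If $|p|\le\alpha$, then $|p_\gamma|\le\alpha$, and $R=0$.
- If $|p|>\alpha$, then $|p_\gamma|\ge\alpha$, and $R=\varphi(p)-\varphi(p_\gamma)-\varphi'(p)h$. The segment from $p$ to $p_\gamma$ lies in $\{|v|\ge\alpha/2\}$. There $\varphi''$ is bounded, being homogeneous of degree $-2$. Taylor's formula gives $|R|\le c_\alpha\tau^2$, with $c_\alpha$ independent of $p$, $\tau$ and the point.

At all other points we use $|R|\le2|h|$. Together, these bounds give

$$|R|\le c_\alpha\tau^2+2\tau\chi_{S_\tau}+2|h|\chi_{\{|h|>\tau\}}\quad\text{a.e. in }S.$$

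Let $t:=\|\lambda-\lambda_\gamma\|$, and recall that $h=D^{-1}(\lambda_\gamma-\lambda)$. If $t=0$, then $R=0$. Otherwise fix $N>0$ and take $\tau=Nt$. For $t\le\alpha/(2N)$, taking norms gives

$$\frac{\|R\|}{t}\le c_\alpha|S|^{1/2}N^2t+2N|S_{Nt}|^{1/2}+2\omega(N).\tag{4.4}$$

Let $t\to0$ and then $N\to\infty$. By (4.1) and (4.3),

$$\|\lambda^+-\lambda_\gamma\|=o(\|\lambda-\lambda_\gamma\|)\quad\text{as }\lambda\to\lambda_\gamma.$$

In particular, on a small ball around $\lambda_\gamma$ each step at least halves the error. Iterates starting in this ball stay in it and converge, and the last display gives the rate. $\square$

**REMARK 4.3** The corrections $\delta=D^{-1}(\lambda-\lambda^+)$ belong to $D^{-1}\mathbb L^2$. By the proof of Lemma 4.1, they lie in $L^r$ under (a) and in $L^\infty$ under (b), as the algorithm in [5] specifies. Thus Theorem 4.2 contains [5, Theorem 4.3] in full. Strict complementarity is not required: the set $\{|p_\gamma|=\alpha\}$ may have positive measure, since both formulas for $\mathfrak m$ are valid on it.

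**REMARK 4.4** Condition (4.1) also holds whenever the embedding $\mathbb H\subset\mathbb L^2$ is compact, with no assumption of higher integrability. Indeed, $|v|\chi_{\{|v|>N\}}\le2(|v|-N/2)^+$. The functionals $v\mapsto\|(|v|-N/2)^+\|_{L^2(S)}$ are 1-Lipschitz and tend to zero pointwise as $N\to\infty$, hence uniformly on compact sets.

## 5. Applications

For Bingham flow and total variation image restoration, [5] uses

$$S=\Omega,\qquad\mathbb H=H_0^1(\Omega,\mathbb R^{l\times m}),\qquad C=\nabla.\tag{5.1}$$

Condition (b) is verified there through $H^2$ regularity and the embedding $H^2\subset L^\infty$, which restricts the domain and the dimension. Neither restriction is needed.

**COROLLARY 5.1** *In the setting of Section 2, assume (5.1) with any bounded open set $\Omega\subset\mathbb R^d$, $d\ge1$. Then the conclusions of Theorem 4.2 hold for every $\gamma>0$. As $\gamma\to\infty$, conclusions (i) and (ii) of Theorem 3.1 hold, and $\lambda_\gamma\to\bar\lambda$ strongly in $\mathbb L^2$.*

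*Proof.* Sobolev's inequality gives (a), so Theorem 4.2 applies.

Since $\mathfrak m$ is Lipschitz and $\mathfrak m(0)=0$, it maps $\mathbb H$ into itself. If $v_j\in\mathbb H$ converges to $v\in K$ in $\mathbb L^2$, then so does $v_j-\mathfrak m(v_j)\in K\cap\mathbb H$. Hence Theorem 3.1 applies.

Extend $p_\gamma$ by zero. As $\mathfrak m$ is monotone, corresponding difference quotients of $p_\gamma$ and $\lambda_\gamma=\gamma\mathfrak m(p_\gamma)$ have nonnegative inner product. In the limit, $(\nabla p_\gamma,\nabla\lambda_\gamma)\ge0$. We now test (3.1) with $\lambda_\gamma$, a classical device for monotone operators (cf. [2]), and obtain

$$\|\lambda_\gamma\|\le\|g-Qp_\gamma\|\to\|\bar\lambda\|.$$

Theorem 3.1(iii) gives weak convergence, and this norm bound makes the convergence strong. $\square$

## 6. Examples

The two examples below concern only the limit $\gamma\to\infty$. They satisfy the standing assumptions of [5], including (a), and have a unique dual solution.

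Take $S=(0,1)$, $Y=\mathbb L^2=L^2(0,1)$, $B=\mathrm{id}$, $\alpha=1$ and $F(y)=\frac12\|y\|^2+2\int_0^1y$. Then $f(p)=\frac12\|p-2\|^2$ and $\bar p=\bar\lambda=1$. Let $(e_j)$ be an orthonormal basis consisting of $L^4$ functions, and let $V_j:=\operatorname{span}\{e_1,\dots,e_j\}$. For an increasing sequence $c_j\ge2^j\|e_j\|_{L^4}$, define

$$Cp:=\sum_jc_j(p,e_j)e_j.$$

Let $\mathbb H$ be the domain of $C$, with norm $\|Cp\|$. Then $\|p\|_{L^4}\le\|Cp\|$, so (a) holds.

Put $\gamma_j:=c_{j+1}$. The inequality $J_{\gamma_j}(p_{\gamma_j})\le J_{\gamma_j}(0)=2$ gives

$$\|p_{\gamma_j}\|\le4,\qquad\operatorname{dist}(p_{\gamma_j},K)\le2\gamma_j^{-1/2},\qquad\operatorname{dist}(p_{\gamma_j},V_j)\le\frac{\|Cp_{\gamma_j}\|}{c_{j+1}}\le2\gamma_j^{-1/2}.$$

For fixed $j$, a bounded sequence whose distances to $K$ and to the finite-dimensional space $V_j$ tend to zero has a subsequence converging to a point of $K\cap V_j$. Consequently, given any numbers $\varepsilon_j>0$, we can choose each $c_{j+1}$ so large that

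$$\operatorname{dist}(p_{\gamma_j},K\cap V_j)\le\varepsilon_j,\tag{6.1}$$

whatever the later weights are.

### 6.1 Example 1

Obtain $(e_j)$ by orthonormalizing $(\log x)^j$, $j\ge1$. This is a basis, by the substitution $x=e^{-s}$ and the completeness of the Laguerre polynomials for the weight $s^2e^{-s}$. Every nonzero element of $V_j$ is unbounded, so $K\cap V_j=\{0\}$. With $\varepsilon_j=1/j$, (6.1) gives $p_{\gamma_j}\to0\ne\bar p$. Thus the density condition in Theorem 3.1 cannot be omitted.

### 6.2 Example 2

Let $e_j(x)=\sqrt2\sin(j\pi x)$. The Fejér means of the sine series of any $v\in K$ lie in $K\cap\mathbb H$ and converge to $v$. So the density condition holds.

Each element $v$ of the compact set $K\cap V_j$ is analytic and vanishes at $0$, so $|v|<1$ almost everywhere. Since $L^2$ convergence implies convergence in measure, there is $\varepsilon_j>0$ such that $|\{|p|>1\}|\le1/j$ whenever $\operatorname{dist}(p,K\cap V_j)\le\varepsilon_j$. By (6.1), $\lambda_{\gamma_j}$ vanishes outside a set of measure at most $1/j$, and hence

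$$|(\lambda_{\gamma_j},1)|\le j^{-1/2}\|\lambda_{\gamma_j}\|.$$

If $\lambda_{\gamma_j}$ converged weakly to $\bar\lambda=1$, the left side would tend to $1$ and the right side to $0$. Thus the boundedness condition in Theorem 3.1(iii) cannot be omitted either.

## References

1. BARTELS, S., & KALTENBACH, A. A prox-based semi-smooth Newton method for convex variational problems. arXiv:2606.25948 (2026).
2. BREZIS, H. Monotonicity methods in Hilbert spaces and some applications to nonlinear partial differential equations. In: *Contributions to Nonlinear Functional Analysis*, Academic Press (1971), 101–156.
3. CHRISTOF, C., & WACHSMUTH, G. Semismoothness for solution operators of obstacle-type variational inequalities with applications in optimal control. arXiv:2112.12018.
4. CLASON, C., & VALKONEN, T. *Introduction to Nonsmooth Analysis and Optimization*. arXiv:2001.00216.
5. DE LOS REYES, J. C., & HINTERMÜLLER, M. A duality based semismooth Newton framework for solving variational inequalities of the second kind. *Interfaces Free Bound.* **13** (2011), 437–462.
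6. GLOWINSKI, R. *Numerical Methods for Nonlinear Variational Problems*. Springer (1984).
7. HINTERMÜLLER, M., ITO, K., & KUNISCH, K. The primal-dual active set strategy as a semismooth Newton method. *SIAM J. Optim.* **13** (2002), 865–888.
8. HINTERMÜLLER, M., & KUNISCH, K. PDE-constrained optimization subject to pointwise constraints on the control, the state, and its derivative. *SIAM J. Optim.* **20** (2009), 1133–1156.
9. HINTERMÜLLER, M., RAUTENBERG, C. N., & RÖSEL, S. Density of convex intersections and applications. *Proc. R. Soc. A* **473** (2017), 20160919.
10. HINTERMÜLLER, M., & RÖSEL, S. A duality-based path-following semismooth Newton method for elasto-plastic contact problems. *J. Comput. Appl. Math.* **292** (2016), 150–173.
11. KOJIMA, M., & SHINDO, S. Extension of Newton and quasi-Newton methods to systems of $PC^1$ equations. *J. Oper. Res. Soc. Japan* **29** (1986), 352–375.
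12. SCHIELA, A. A simplified approach to semismooth Newton methods in function space. *SIAM J. Optim.* **19** (2008), 1417–1432. See also ZIB-Report 06-41 (2006).
13. ULBRICH, M. Semismooth Newton methods for operator equations in function spaces. *SIAM J. Optim.* **13** (2002), 805–841.
14. WACHSMUTH, D. A globalized inexact semismooth Newton method for strongly convex optimal control problems. *J. Nonsmooth Anal. Optim.* **6** (2026), 15574.
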